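\documentclass[10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inr}{inr}

\begin{document}

\title{The Least Number of Linear Regions in Local Area for ReLU Networks That Fit Separated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu, Lin and Tang bounded the number of linear regions of a ReLU network in a ball by $2^C$, where $C$ counts the neurons that may change state there. They also saw training push the region boundaries away from the training points. We determine how far the boundaries can be pushed, by any method and in networks of any depth and width. Let the training points lie in $\R^d$ at pairwise distances at least $1$, and let the balls have radius $r\le 1/100$. For the worst data sets, the least achievable average number of regions per ball is $\Theta(1+r^2d)$. More precisely, for all $k$ up to a small multiple of $r^2d$, the largest achievable fraction of balls with at most $k$ regions is $\exp(-\Theta(r^2d/k))$. For large $r^2d$ we also construct data on which every fitting network has $2^C\ge 2^{\Omega(r\sqrt d)}$ at the majority of the points, however accurately $C$ is computed. The same proofs determine how binary space partitions of well-separated congruent balls depend on the dimension.
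\end{abstract}

\maketitle

\section{Introduction}

A ReLU network divides its input space into linear regions, one for each pattern of active neurons. Zhu, Lin and Tang (\cite{ZLT}) proposed to study the \emph{local} number of regions $N(x)$, which counts the regions meeting the ball of radius $r$ around a data point $x$. If $C(x)$ neurons change state in this ball, then $N(x)\le 2^{C(x)}$, and their algorithm computes an upper estimate of $C(x)$. They followed two statistics during training: the average of the resulting bound, and the number of points whose ball lies in a single region. Their work leaves two kinds of improvement open.

{\bf Better Networks.} In their experiments, training tended to increase the number of points with a single region. One might hope that a larger network or a better training method achieves this at nearly every point, provided the balls are far apart. The function to be computed is no obstacle, since a piecewise linear function can be constant on each ball. The question is whether a network can compute it without its hidden neurons switching inside the balls.

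{\bf Better Certificates.} The algorithm of \cite{ZLT} may flag neurons that never switch. One might hope that a more accurate test, applied to a suitable network, brings $2^C$ close to the least possible local number of regions.

Both hopes fail once $r$ is a large multiple of $d^{-1/2}$, measured in units of the smallest distance between data points.

{\bf Contributions.} For data in $\R^d$ with pairwise distances at least $1$, and for $r\le1/100$, we prove the following.
\begin{itemize}
\item For each $k\le cr^2d$ there is a data set on which every fitting network has $N(x)\le k$ for at most a fraction $\exp(-\Omega(r^2d/k))$ of the points (Proposition \ref{prop:lower}). No assumption is made on depth, width, weights or training.
\item Every data set has a fitting network that attains the fraction $\exp(-O(r^2d/k))$, and one for which the average of $N(x)$ is $1+O(r^2d)$ (Proposition \ref{prop:upper}). So the exponent and the average are both determined up to constant factors.
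\item The first statement also holds for $C(x)$ when $k^2\le cr^2d$. On suitable data, $2^{C(x)}$ is therefore typically at least $2^{\Omega(r\sqrt d)}$ for every fitting network, although some fitting network has only $O(r^2d)$ regions per ball.
\end{itemize}

\section{Related work}

Most bounds on linear regions are stated in terms of the architecture, for extremal weights (\cite{MPCB,STR}) or random weights (\cite{HR}). Stargalla, Hertrich and Reichman (\cite{SHR}) compare the definitions in use and prove that counting regions is hard. After \cite{ZLT}, Humayun, Balestriero and Baraniuk (\cite{HBB}) linked the movement of boundaries away from the data to grokking. Patel and Mont\'ufar (\cite{PM}) related a local density of boundaries to the rank, total variation and weights of a given network. Several training methods aim directly at stable neurons or large regions around the data (\cite{XTSM,CAH,LAJ}). We know of no earlier bound that grows with the dimension and holds for all networks fitting a given separated data set.

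The closest results come from discrete geometry. De Berg (\cite{dB}) proved that disjoint fat objects have binary space partitions of linear size. Pach and Tardos (\cite{PT}) studied how many disjoint convex sets can be separated, uncut, by successive straight cuts. De Berg, Kar, Khan and Kundu (\cite{BKKK}) showed that a constant fraction of any family of disjoint fat convex sets can be saved. They also gave disks of which only about a third can be saved. These works treat the dimension as a constant. Remark \ref{rem:bsp} gives the sharp dependence on it for well-separated congruent balls.

Several of our tools are borrowed. Vander Woude et al.\ (\cite{VDPRV}) used the Brunn--Minkowski inequality to show that \emph{some} ball meets many cells of any partition into small cells. Lemma \ref{lem:slow} builds on that argument. Our difficulty is that the balls are prescribed and the partition is chosen after them. The behavior of the inradius under cuts is known from Conway's fried potato problem (\cite{BB,Kad}). Lemma \ref{lem:chain} is a version, for nested sets, of the polytope approximation of Dudley (\cite{Dud}). The truncated exponential distribution in Algorithm \ref{alg:carve} follows Bartal (\cite{Bar}).

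\section{An Overview of Our Approach}

Throughout, $0<r\le 1/100$. We write $B_t(x)$ for the closed Euclidean ball of radius $t$ around $x$, and $B=B_1(0)$. A \emph{data set} is a set $X\subset\R^d$ of $n\ge2$ points at pairwise distances at least $1$, with labels $\ell(x)\in\{-1,1\}$. A \emph{network} is a fully connected ReLU network with biases and one affine output $f$. It \emph{fits} $X$ if $\ell(x)f(x)>0$ for all $x\in X$.

A hidden neuron is \emph{active} where its pre-activation is positive. The \emph{pattern} of an input is its set of active neurons. A \emph{linear region} is the interior, when nonempty, of the set of inputs with a given pattern. This is the notion of \cite[Remark 2]{ZLT}, extended to pre-activations that vanish on an open set. Let $N(x)$ be the number of linear regions that meet $B_r(x)$. Let $C(x)$ be the number of neurons that are active at one point of $B_r(x)$ and inactive at another. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

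Here is an informal account of the exponent $r^2d/k$. Each neuron cuts each existing cell by a hyperplane, and there are two useful ways to place the cuts. Random cuts can reduce the cells to radius $\rho$ while missing a given ball with probability about $e^{-rd/\rho}$. Inside a cell of radius $\rho$, a cap of height about $1/\rho$ is narrow enough to touch only one ball. So the balls can then be shaved off from the outside in, each in about $r\rho$ slices. A budget of $k$ regions allows $\rho\approx k/r$, which gives the fraction $e^{-r^2d/k}$.

Section \ref{sec:lower} shows that nothing does better on a random sample from a ball of radius about $k/r$. A union bound over networks is unavailable, because a network may have far more parameters than there are points. We show instead that the top of the tree of cuts can be approximated within $O(r/k)$ using far fewer halfspaces than there are points. The sample behaves like the uniform measure for all such approximations at once. The Brunn--Minkowski inequality then says that a slightly larger ball typically sees much more of the partition. Applying this at a sequence of scales forces more than $k$ regions.

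Section \ref{sec:upper} carries out the two kinds of cuts and turns them into a network.

\section{Data sets that force many local linear regions}\label{sec:lower}

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For every integer $k$ with $1\le k\le cr^2d$, there is a data set $X\subset\R^d$ of $n\le (k/(cr))^d$ points such that, for every network that fits $X$:
\begin{itemize}
\item[(i)] at most $e^{-cr^2d/k}\,n$ points $x\in X$ have $N(x)\le k$;
\item[(ii)] if also $k^2\le cr^2d$, then at most $e^{-cr^2d/k}\,n$ points $x\in X$ have $C(x)\le k$.
\end{itemize}
\end{prop}

We write $\#A$ for cardinality and $|A|$ for volume, \emph{normalized so that $|B|=1$}. Integrals use the same normalization. The ratio of the ordinary volumes of the unit balls in dimensions $d$ and $d-1$ lies between $2/d$ and $2$. The inradius $\inr(A)$ is the supremum of the radii of balls contained in $A$, and $\inr(\emptyset)=0$. We use two classical facts (\cite{Sch}).
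\begin{itemize}
\item \emph{Brunn--Minkowski inequality:} $|A+A'|^{1/d}\ge|A|^{1/d}+|A'|^{1/d}$ for nonempty bounded Borel sets.
\item \emph{Cancellation:} $A+Z\subset A'+Z$ implies $A\subset A'$ for nonempty compact convex sets.
\end{itemize}

Set
\[
K=200,\qquad R=\frac{512K^2k}{r},\qquad L=\frac{rd}{R}=\frac{r^2d}{512K^2k},\qquad \nu=\lceil (R/2)^d\rceil,\qquad \Omega=B_R(0).
\]
By taking $c$ small we may assume that $L$ and $d$ exceed any fixed constant. Then $R\le d$, $k\le d/10$ and $L\le d/100$. A \emph{scale} is an integer $j\ge0$ with $16^j\le 2k$. For all $j\ge0$ put
\[
a_j=4^{j+1},\qquad \eps_j=\frac{2(Ka_j)^2}{R}=\frac{16^j r}{16k},\qquad t_j=(1-2^{-j-1})r .
\]
There are at most $d$ scales, and $\eps_j\le r/8$ at each of them.

\subsection{The data set}

The data set has two parts. A small part $X_0$ prevents large linear regions. A uniform sample $X_1$ supplies almost all the points.

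\begin{lemma}\label{lem:data}
Let $\mathcal S$ be a collection of at most $\exp(3^{-d}\nu)$ Borel subsets of $\Omega$. There is a data set $X=X_0\cup X_1$, with $X_1\subset\Omega$, $\#X_0\le 2\cdot4^{-d}\nu$ and $\nu/2\le\#X_1\le\nu$, such that:
\begin{itemize}
\item[(a)] every compact convex $Q\subset2\Omega$ with $|Q|\ge(K^2/2)^d$ contains points of both labels;
\item[(b)] $\#(X_1\cap S)\le(2|S|/R^d+2^{-d})\nu$ for every $S\in\mathcal S$.
\end{itemize}
\end{lemma}

\begin{proof}
We first reduce (a) to finitely many sets. Let $\Gamma\subset2\Omega$ be a $\frac18(2d)^{-d}$-net of $2\Omega$ with $\ln\#\Gamma=O(d^2\ln d)$. Let $\mathcal F$ consist of the polytopes of volume at least $1250^d$ spanned by at most $5^d$ points of $\Gamma$. Then $\#\mathcal F\le\exp(6^d)$. We claim that each $Q$ in (a) contains a member of $\mathcal F$.

We have $\int_Q|Q\cap(2z-Q)|\,dz=2^{-d}|Q|^2$. So for some $z$ we can write $Q\cap(2z-Q)=z+T$, where $T=-T\subset 2\Omega$ and $|T|\ge(K^2/4)^d$. The body $T$ lies in a slab of width $2\inr(T)$. Hence $1\le|T|\le d(2R)^{d-1}\inr(T)$, which gives $T\supset(2d)^{-d}B$.

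Take a maximal $Z\subset\frac12T$ for which the sets $u+\frac18T$, $u\in Z$, are disjoint. Then $\#Z\le5^d$ and $\frac12T\subset Z+\frac14T$. Move each point of $z+Z$ to a nearest point of $\Gamma$, and let $F$ be the convex hull of the new points. Each move is by a vector in $\frac18T$, so $F\subset Q$ and $z+\frac12T\subset F+\frac38T$. By cancellation $F\supset z+\frac18T$. Thus $|F|\ge(K^2/32)^d=1250^d$, and the claim follows.

Next take a Poisson process of intensity $16^{-d}$ on $2\Omega$, with independent uniform labels. Let $X_0$ consist of its points that have no other point within distance $1$. Choose a maximal set of centers $c_i\in2\Omega$ at pairwise distances at least $1$, and partition $2\Omega$ into Borel sets $V_i\subset B_1(c_i)$. Each $B_4(c_i)$ contains at most $9^d$ centers. So the centers fall into $9^d$ classes, within each of which the balls $B_2(c_i)$ are disjoint.

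Fix $F\in\mathcal F$ and a label. Consider the event that $B_2(c_i)$ contains exactly one point of the process, and that this point lies in $F\cap V_i$ and has the given label. Such a point belongs to $X_0$. The event has probability at least $\frac14 16^{-d}|F\cap V_i|$, and these events are independent within a class. Some class covers a fraction at least $9^{-d}$ of $F$. Hence $X_0\cap F$ misses the label with probability at most
\[
\exp\bigl(-\tfrac14 144^{-d}|F|\bigr)\le\exp\bigl(-\tfrac14 8^d\bigr).
\]
Also $\mathbb E\,\#X_0\le(R/8)^d\le4^{-d}\nu$. A union bound and Markov's inequality give an $X_0$ of the stated size that satisfies (a).

Finally, draw $\nu$ independent uniform points from $\Omega$ and label them arbitrarily. Let $X_1$ consist of those farther than $1$ from the other drawn points and from $X_0$. Each point is discarded with probability at most $2\nu/R^d\le4\cdot2^{-d}$, so $\#X_1\ge\nu/2$ with probability at least $3/4$. The number $\xi$ of drawn points in $S$ satisfies $\mathbb E e^{\xi}\le\exp(2\nu|S|/R^d)$. So (b) fails for a given $S$ with probability at most $\exp(-2^{-d}\nu)$. A union bound completes the proof.
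\end{proof}

\subsection{Families with short descriptions}

We now specify $\mathcal S$. Let $\mathcal H$ consist of the halfspaces $\{z:\langle\theta,z\rangle\le\gamma\}$, where $\theta$ runs over a smallest $\eps_0/(16R)$-net of the unit sphere and $\gamma\in\frac{\eps_0}{8}\mathbb Z\cap[-3R,3R]$. Since $R/\eps_0\le d^2$, we have $\ln\#\mathcal H=O(d\ln d)$.

Let $M=\lfloor4^{-d}\nu\rfloor$. An indexed family $\mathcal G$ of at most $M$ sets is \emph{$j$-simple} if there is one list of at most $M$ members of $\mathcal H$ such that every $G\in\mathcal G$ has the form
\[
I\qquad\text{or}\qquad I\setminus(I'+\eps_jB).
\]
Here $I$ and $I'$ are intersections of $2\Omega$ with blocks of consecutive entries of the list, and a block may have no entries. The number of $j$-simple families is $\exp(O(Md\ln d))$.

We measure such a family using one of two choices of $(\omega,b,\Lambda)$, one for each part of Proposition \ref{prop:lower}:
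\begin{align}
\omega(A)&=\max(\inr(A)-2\eps_j,\,0), & b&=4k\eps_j, & \Lambda&=32; \label{eq:test1}\\
\omega(A)&=\mathbf 1[A\ne\emptyset], & b&=1, & \Lambda&=4^k. \label{eq:test2}
\end{align}
Put $W(x,t)=\sum_{G\in\mathcal G}\omega(G\cap B_t(x))$. Say that $x$ \emph{sees} $G$ if $\omega(G\cap B_{t_j}(x))>0$. Call $x\in\Omega$ \emph{slow} if it sees at most $4^k$ members of $\mathcal G$ and
\[
W(x,t_j)\ge b,\qquad W(x,t_{j+1})\le\Lambda b .
\]
Call $G$ \emph{popular} if the slow points that see it have volume greater than $(R/a_j)^d$. Let $S$ be the set of slow points that see no popular member.

Let $\mathcal S$ consist of these Borel sets $S$, over all scales $j$, all $j$-simple families and both choices. It is defined without reference to any data, and $\#\mathcal S\le\exp(3^{-d}\nu)$. From now on $X$ is the data set that Lemma \ref{lem:data} provides for $\mathcal S$. Note that $\nu/2\le n\le R^d$.

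\begin{lemma}\label{lem:slow}
Fix a scale $j$, a $j$-simple family $\mathcal G$ and one of the choices \eqref{eq:test1}, \eqref{eq:test2}. Suppose that $Y'\subset X_1$ consists of slow points, and that each $G\in\mathcal G$ is seen by at most $(2a_j)^{-d}\nu$ points of $Y'$. Then
\[
\#Y'\le\bigl(2\Lambda e^{-2^jL/4}+2^{-d/2}\bigr)\nu .
\]
\end{lemma}

\begin{proof}
Write $a=a_j$ and $s=(t_{j+1}-t_j)/2$, so that $as=2^{j-1}r\le R/2$. For a set $E$, let $E^+$ be its open $s$-neighborhood. Given $G\in\mathcal G$ and $u\ge0$, let
\[
E=\{x\in S:\omega(G\cap B_{t_j}(x))>u\}.
\]
Then $|E|\le(R/a)^d$ by the definition of $S$. So the Brunn--Minkowski inequality gives $|E^+|\ge(1+as/R)^d|E|$. As $\omega$ is monotone, every $x\in E^+$ lies in $S^+$ and has $\omega(G\cap B_{t_j+s}(x))>u$. Integrating over $u$ and summing over $G$, we obtain
\[
\int_{S^+}W(x,t_j+s)\,dx\ \ge\ \Bigl(1+\frac{as}R\Bigr)^d\int_SW(x,t_j)\,dx\ \ge\ \Bigl(1+\frac{as}R\Bigr)^d\,b\,|S| .
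\]
Monotonicity also gives $W(x,t_j+s)\le\Lambda b$ on $S^+$, and $|S^+|\le(R+s)^d$. Since $a\ge4$, it follows that
\[
\frac{|S|}{R^d}\le\Lambda\Bigl(\frac{R+s}{R+as}\Bigr)^d\le\Lambda e^{-asd/(2R)}=\Lambda e^{-2^jL/4}.
\]
Lemma \ref{lem:data}(b) now bounds $\#(Y'\cap S)$.

A slow point sees at most $4^k$ members, so at most $4^ka^d$ members are popular. Therefore $\#(Y'\setminus S)\le4^k2^{-d}\nu$. The lemma follows because $(4^k+1)2^{-d}\le2^{-d/2}$.
\end{proof}

The next lemma supplies the short descriptions. Its bound does not depend on the length of the chain.

\begin{lemma}\label{lem:chain}
Let $j$ be a scale, and let $D^1\supset D^2\supset\cdots$ be a finite chain of compact convex subsets of $2\Omega$, possibly empty. There is a list of at most $d^2\bigl(3R/(Ka_j)\bigr)^d$ members of $\mathcal H$ with the following property. It has initial segments of nondecreasing length whose intersections $\widetilde D^l$ with $2\Omega$ satisfy
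\[
D^l\subset\widetilde D^l\subset D^l+\eps_jB\qquad\text{for all }l.
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps_j$. Start with the empty list, and let $I$ always denote the intersection of $2\Omega$ with the current list. Treat $l=1,2,\dots$ in turn. While some $z\in I$ lies outside $D^l+\eps B$, append an $H\in\mathcal H$ that contains $D^l$ and is at distance at least $\eps/2$ from $z$. When no such $z$ remains, put $\widetilde D^l=I$.

Such an $H$ exists. If $D^l\ne\emptyset$, start from a separating halfspace at distance more than $\eps$ from $z$. Rounding its normal costs at most $\eps_0/4$ of the gap, and rounding its offset costs at most $\eps_0/8$. If $D^l=\emptyset$, take any offset $\gamma\le-2R-1$.

Each appended halfspace removes from $I+RB$ a cap of $B_R(z)$ of height $\eps/2$. This cap contains a cone of height $\eps/2$ and base radius $\sqrt{R\eps/2}=Ka_j$. Its volume is therefore at least
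\[
\frac{\eps}{4d}(Ka_j)^{d-1}=\frac{(Ka_j)^{d+1}}{2dR}\ge\frac{(Ka_j)^d}{d^2}.
\]
Initially $|I+RB|=(3R)^d$, which bounds the number of steps.
\end{proof}

\subsection{The tree of a network}

Fix a network that fits $X$. We build a binary tree whose nodes $v$ carry convex bodies $P_v$, starting with $2\Omega$ at the root. Take the hidden neurons one at a time, layer by layer. On each current leaf, the pre-activation of the next neuron is affine. If it takes both signs there, cut the leaf along its zero set into two closed children.

In the final tree, the interiors of distinct leaves lie in distinct linear regions. On a leaf $v$ the output $f$ is affine. Each of the convex sets $P_v\cap\{f\ge0\}$ and $P_v\cap\{f\le0\}$ misses a label, so Lemma \ref{lem:data}(a) gives
\begin{equation}\label{eq:leaf}
|P_v|<K^{2d}\qquad\text{for every leaf }v.
\end{equation}

Let $Y$ be the set of $y\in X_1$ with $N(y)\le k$ in part (i), or with $C(y)\le k$ in part (ii). In both cases $N(y)\le2^k$. A node $v$ \emph{meets} $y$ if $|P_v\cap B_r(y)|>0$. At most $N(y)$ nodes of any antichain meet $y$.

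Say that $v$ is \emph{$j$-present} at $y$ if $|P_v\cap B_r(y)|\ge(\eps_j/2)^d$. Call $v$ \emph{$j$-heavy} if, for some $i\le j$, it is $i$-present at more than $(2a_i)^{-d}\nu$ points of $Y$. Otherwise call it \emph{$j$-light}. Ancestors of $j$-heavy nodes are $j$-heavy. The balls $B_r(y)$ are disjoint, so a $j$-heavy node has
\[
|P_v|\ge(2a_i)^{-d}\nu\,(\eps_i/2)^d\ge(K^2a_i/4)^d\ge K^{2d}.
\]
By \eqref{eq:leaf}, all leaves are light at every scale.

If the root is $0$-light, then $\#Y\le8^{-d}\nu$, which is stronger than the bounds we prove below. So assume that the root is $0$-heavy. Let $\mathcal A_j$ be the antichain of $j$-light nodes with a $j$-heavy parent. Its bodies tile $2\Omega$, and $\mathcal A_{j+1}$ arises from $\mathcal A_j$ by further cuts.

Fix a scale $j$ and write $\eps=\eps_j$. For $0\le i\le k+1$ put
\[
D_i(v)=\{z\in2\Omega:\ |P_v\cap B_\eps(z)|\ge2^{-i}\eps^d\}.
\]
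These sets are compact, and they are convex by the Brunn--Minkowski inequality. They grow with $i$ and shrink down the tree. Separation by a hyperplane shows that $D_1(v)\subset P_v$. If $v$ has children $w$ and $w'$, then
\begin{equation}\label{eq:half}
D_i(v)\subset D_{i+1}(w)\cup D_{i+1}(w').
\end{equation}

\begin{lemma}\label{lem:approx}
There are sets $G_{w,i}$, for $w\in\mathcal A_j$ and $0\le i\le k$, such that the nonempty ones form a $j$-simple family and the following hold. Here $v$ is the parent of $w$ and $w'$ is its sibling.
\begin{itemize}
\item[(a)] $G_{w,i}\subset D_{i+1}(w)+\eps B$.
\item[(b)] Let $z\in D_i(v)\cap D_{i+1}(w)$. If $w'$ is $j$-light or $z\notin D_{i+1}(w')+2\eps B$, then $z\in G_{w,i}$.
\end{itemize}
\end{lemma}

\begin{proof}
The heavy nodes without a heavy child form an antichain, and each meets more than $(2a_j)^{-d}\nu$ points of $Y$. So there are at most $2^k(2a_j)^d$ of them. Consider the paths from the root to their children. For each path and each $0\le i\le k+1$, apply Lemma \ref{lem:chain} to the chain of sets $D_i(\cdot)$ along the path. Concatenate all the lists. The total length, and also the number of chains, is at most
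\[
(k+2)\,2^{k+1}(2a_j)^d\,d^2\Bigl(\frac{3R}{Ka_j}\Bigr)^d\le(k+2)\,2^{k+1}d^2\Bigl(\frac{12}{K}\Bigr)^d\nu\le8^{-d}\nu .
\]

If $w'$ is light, one of the paths ends at $w$. Using that path, put $G_{w,i}=\widetilde D_{i+1}(w)$. Then (a) and (b) are immediate. There is at most one such set per chain.

If $w'$ is heavy, choose one of the paths through $w'$. Using that path, put
\[
G_{w,i}=\widetilde D_i(v)\setminus\bigl(\widetilde D_{i+1}(w')+\eps B\bigr).
\]
Again (b) is immediate. For (a), let $z\in G_{w,i}$ and choose $z'\in D_i(v)$ with $\|z-z'\|\le\eps$. Then $z'\notin\widetilde D_{i+1}(w')$, so $z'\in D_{i+1}(w)$ by \eqref{eq:half}.

The point $z'$ also lies in $\widetilde D_{i+1}(v)\setminus\widetilde D_{i+1}(w')$. So $G_{w,i}$ is nonempty only if the list of that chain grows in the step from $v$ to $w'$. Distinct pairs $(w,i)$ give distinct steps. Altogether at most $2\cdot8^{-d}\nu\le M$ of the sets are nonempty.
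\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(i)]
For $y\in Y$ and $t\le r$, put
\[
V_j(y,t)=\sum_{w\in\mathcal A_j}\inr\bigl(P_w\cap B_t(y)\bigr).
\]
At most $k$ terms are nonzero, so $V_j(y,t)\le kr$. When a hyperplane cuts a convex set, the inradii of the two parts add up to at least the original inradius. Indeed, it cuts an inscribed ball into two caps, and a cap of height $h$ contains a ball of diameter $h$. Hence $V_0(y,t)\ge t$ and $V_{j+1}(y,t)\ge V_j(y,t)$.

Write $b_j=4k\eps_j=16^jr/4$. We claim that every $y\in Y$ has a scale $j$ with
\begin{equation}\label{eq:stall}
V_j(y,t_j)\ge2b_j\qquad\text{and}\qquad V_j(y,t_{j+1})\le32b_j .
\end{equation}
The first inequality holds for $j=0$. Suppose that it holds at a scale $j$ where the second fails. Then $16^{j+1}r/2=32b_j<kr$, so $j+1$ is a scale, and the first inequality holds at $j+1$. There are finitely many scales, so the claim follows.

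Fix $j$, and let $Y_j$ be the set of $y\in Y$ that satisfy \eqref{eq:stall}. Use the nonempty sets $G_{w,0}$ of Lemma \ref{lem:approx} with the choice \eqref{eq:test1}. Let $t\le r$ and $u=\inr(P_w\cap B_t(y))$.

Suppose that $G_{w,0}\cap B_t(y)$ contains a ball $B_p(z)$ with $p>2\eps$. By Lemma \ref{lem:approx}(a) this ball lies in $P_w+\eps B$. Cancellation gives $B_{p-\eps}(z)\subset P_w$. So $u\ge p-\eps$, and $w$ is $j$-present at $y$. Conversely, suppose that $B_u(z)\subset P_w\cap B_t(y)$. Since $D_1(w')\subset P_{w'}$, Lemma \ref{lem:approx}(b) shows that $G_{w,0}$ contains every point at distance less than $u-2\eps$ from $z$. Together these give
\[
u-4\eps\le\omega\bigl(G_{w,0}\cap B_t(y)\bigr)\le u .
\]
Summing over the at most $k$ nodes that meet $y$, we get $V_j(y,t)-b_j\le W(y,t)\le V_j(y,t)$.

We also showed that $y$ sees $G_{w,0}$ only if $w$ is $j$-present at $y$. So every point of $Y_j$ is slow. As $w$ is $j$-light, at most $(2a_j)^{-d}\nu$ of these points see $G_{w,0}$. Lemma \ref{lem:slow} therefore applies to $Y_j$, and
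\[
\#Y\le\sum_j\bigl(64e^{-2^jL/4}+2^{-d/2}\bigr)\nu\le\bigl(128e^{-L/4}+d\,2^{-d/2}\bigr)\nu .
\]
Since $L$ is large, $L\le d/100$ and $n\ge\nu/2$, we conclude that $\#Y+\#X_0\le e^{-L/5}n$. This proves (i) for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(ii)]
We work at scale $0$, where $\eps=r/(16k)$. Use all the nonempty sets $G_{w,i}$ with the choice \eqref{eq:test2}. Fix $y\in Y$.

If $G_{w,i}$ intersects $B_{t_1}(y)$, then $w$ is $0$-present at $y$. This follows from Lemma \ref{lem:approx}(a), because $t_1+2\eps\le r$ and $k+1\le d$. Hence $W(y,t_1)\le(k+1)2^k\le4^k$, and each set is seen by at most $(2a_0)^{-d}\nu$ points of $Y$.

It remains to show that $W(y,t_0)\ge1$. Say that a node \emph{splits} $y$ if both of its children meet $y$. The nodes on a path are cut by distinct neurons, so at most $C(y)\le k$ of them split $y$. Consider triples $(v,i,z)$ in which $v$ is heavy, $i$ is the number of proper ancestors of $v$ that split $y$, and
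\[
z\in D_i(v),\qquad\|z-y\|\le2i\eps .
\]
The root, with $i=0$ and $z=y$, gives one such triple. Choose one with $v$ as deep as possible.

The node $v$ is not a leaf. By \eqref{eq:half} it has a child $w$ with $z\in D_{i+1}(w)$. Let $w'$ be the other child. Since $(2k+3)\eps<r$, any child $u$ with $z\in D_{i+1}(u)+2\eps B$ meets $y$.
\begin{itemize}
\item If $v$ splits $y$, then every such child is light, as otherwise it would give a deeper triple.
\item If $v$ does not split $y$, then $w'$ does not meet $y$. So $z\notin D_{i+1}(w')+2\eps B$ and $z\in D_i(w)$. The latter forces $w$ to be light, for the same reason.
\end{itemize}
In both cases $w\in\mathcal A_0$, and Lemma \ref{lem:approx}(b) gives $z\in G_{w,i}$. Also $\|z-y\|\le r/8\le t_0$, so $W(y,t_0)\ge1$.

Thus all points of $Y$ are slow, and Lemma \ref{lem:slow} gives $\#Y\le(2\cdot4^ke^{-L/4}+2^{-d/2})\nu$. For small $c$, the hypothesis $k^2\le cr^2d$ implies $L\ge100k$. So again $\#Y+\#X_0\le e^{-L/5}n$.
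\end{proof}

\begin{rem}\label{rem:consequences}
Let $cr^2d\ge1$. With $k=\lfloor cr^2d\rfloor$, part (i) shows that the median and the average of $N(x)$ are $\Omega(r^2d)$. With $k=\lfloor r\sqrt{cd}\rfloor$, part (ii) shows that $C(x)>r\sqrt{cd}$ at more than half of the points. Any correct stability test flags at least $C(x)$ neurons. So this bound applies to Algorithm 1 of \cite{ZLT} and to every refinement of its test.
\end{rem}

\section{Algorithm for fitting data with few local linear regions}\label{sec:upper}

\begin{prop}\label{prop:upper}
There is an absolute constant $c'$ with the following property. Let $X\subset\R^d$ be a data set of $n$ points, and let $d_*=\min(d,\ln n)$.
\begin{itemize}
\item[(i)] For every integer $k\ge1$, some network fits $X$ and has $N(x)\le k$ and $C(x)\le k-1$ for at least $e^{-c'r^2d_*/k}\,n$ points $x\in X$.
\item[(ii)] Some network fits $X$ and has $\frac1n\sum_{x\in X}N(x)\le1+c'r^2d_*$.
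\end{itemize}
\end{prop}

\subsection{The cuts}

Fix an integer $m\ge1$, the number of slices per ball, and set
\[
\rho_i=8^i\frac{m}{16r},\qquad\tau_i=\frac{\rho_i}{384},\qquad T=\min(n,1537^d),\qquad\lambda_i=\frac{2\ln(2T)}{\tau_i}.
\]
Since $r\le1/100$, we have $\tau_i\ge4r$ for $i\ge1$. Also $4\lambda_ir=8^{-i}q$, where $q=O(r^2d_*/m)$.

We build a random ordered tree. A node $v$ of level $i$ carries a center $o_v$ and a set $X_v\subset X\cap B_{\rho_i}(o_v)$. The root carries the origin and all of $X$, at a sufficiently high level. Algorithm \ref{alg:carve} creates the children of each node of level $i\ge1$, using independent randomness.

\begin{algorithm}[ht]
\caption{Carving of one node.}\label{alg:carve}
\begin{algorithmic}
\Function{Carve}{$v,i$}
\State $A\leftarrow X_v$
\While{$A\ne\emptyset$}
\State $p\leftarrow$ a point of $A$ farthest from $o_v$
\State $\theta\leftarrow$ a unit vector with $p-o_v=\|p-o_v\|\,\theta$
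\State Draw $\tau\in[\tau_i,2\tau_i]$ with density proportional to $e^{-\lambda_i\tau}$
\State Append a child $u$ of level $i-1$, with $o_u=p$ and $h_u(z)=\langle z-p,\theta\rangle+\tau$
\State $X_u\leftarrow\{x\in A:h_u(x)\ge-r\}$
\State $A\leftarrow\{x\in A:h_u(x)\le r\}$
\EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:carve}
Algorithm \ref{alg:carve} creates at most $T$ children, and each has $X_u\subset B_{\rho_{i-1}}(o_u)$. For $x\in X_v$, let $\kappa\ge1$ be the number of children $u$ with $x\in X_u$. Then
\[
\Pr(\kappa>l)\le\bigl(1-e^{-8^{-i}q}\bigr)^l\qquad\text{for all }l\ge1.
\]
\end{lemma}

\begin{proof}
Each step removes $p$ from $A$, and the remaining points are at distance at least $\tau_i-r\ge\tau_i/2$ from $p$. By volume there are at most $(1+4\rho_i/\tau_i)^d=1537^d$ steps, and clearly there are at most $n$. For $x\in X_u$, the inequality $\|x-o_v\|\le\|p-o_v\|$ gives
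\[
\|x-p\|^2\le2\|p-o_v\|\,\langle p-x,\theta\rangle\le2\rho_i\cdot3\tau_i=\rho_{i-1}^2 .
\]

Let $\beta=e^{-2\lambda_ir}$ and $\eta=1/(e^{\lambda_i\tau_i}-1)$. Then $T\eta\le1/(2T)\le\beta$. The function $\Phi(s)=\Pr(\tau>s)+\eta$ is proportional to $e^{-\lambda_is}$ on $[\tau_i,2\tau_i]$ and constant on either side. So $\Phi(s+r)\ge\beta\Phi(s-r)$ for all $s$. Take $s=\langle p-x,\theta\rangle$ in a step that starts with $x\in A$. Conditionally on the past,
\[
\Pr(x\in X_u\text{ and }x\text{ stays in }A)\le(1-\beta)\bigl(\Pr(x\in X_u)+\eta\bigr).
\]
Start from any moment at which $x\in A$, and sum over the steps up to the next child that receives $x$. The probability that $x$ stays in $A$ after that child is at most $(1-\beta)(1+T\eta)\le1-\beta^2$. Applying this $l$ times proves the lemma.
\end{proof}

A node $v$ of level $0$ gets children of another kind, called \emph{slices}. For $x\in X_v$, choose a unit vector $\theta_x$ with $x-o_v=\|x-o_v\|\,\theta_x$. For $1\le l\le m$, the slice $u=(x,l)$ has $X_u=\{x\}$ and
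\[
h_u(z)=\langle z-o_v,\theta_x\rangle-\gamma_{x,l},\qquad\gamma_{x,l}=\|x-o_v\|+r-3rl/m .
\]
Order the slices of $v$ by decreasing $\gamma_{x,l}$, breaking ties arbitrarily. Note that $h_{(x,m)}>0$ on $B_r(x)$.

\begin{lemma}\label{lem:slice}
Let $x,x'\in X_v$ be distinct, and let $z\in B_r(x')$. If $h_{(x,l)}(z)\ge0$, then $h_u(z)>0$ for some slice $u$ that precedes $(x,l)$.
\end{lemma}

\begin{proof}
Assume $o_v=0$, and write $\gamma=\gamma_{x,l}$, $s=3r/m$ and $\zeta=\langle z,\theta_{x'}\rangle$. One of the numbers $\gamma_{x',l'}$ lies in $[\zeta-s,\zeta)$. So it suffices to show that $\zeta>\gamma+s$.

If $\gamma<0$, then $\|x\|<2r$, and so $\zeta\ge1-3r>s$. Now let $\gamma\ge0$, and suppose that $\zeta\le\gamma+s$. We have $\|\gamma\theta_x-x\|\le2r$, $\langle z,\theta_x\rangle\ge\gamma$, $\|z\|^2\le\zeta^2+r^2$ and $\zeta\ge-r$. Therefore
\[
(1-3r)^2\le\|z-\gamma\theta_x\|^2\le\|z\|^2-\gamma^2\le(\gamma+s)^2-\gamma^2+2r^2\le2(\rho_0+r)s+2r^2\le\tfrac38+8r^2 .
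\]
This is false for $r\le1/100$.
\end{proof}

\subsection{The network}

A cut in the tree ends at the boundary of its cell, whereas a neuron is defined on all of $\R^d$. We use large negative weights to silence each neuron on the balls where it is not needed.

Let $U=\bigcup_{x\in X}B_r(x)$. Choose $\delta>0$ smaller than every positive number of the form $h_u(x)$ or $h_u(x)-r$ with $x\in X$. Put $e_v=0$ at the root. For a child $u$ of $v$, define
\[
E_u=e_v+\sum_{u'}g_{u'},\qquad g_u=\max(h_u-\mu_uE_u,\,0),\qquad e_u=\max(\delta-g_u,\,0).
\]
The sum runs over the earlier siblings $u'$ of $u$, and the neuron $e_u$ is omitted for slices. The output $f$ is the sum of $\ell(x)g_u$ over all slices $u=(x,l)$ of all nodes of level $0$.

To obtain a layered network, place one of these neurons in each layer. Carry the inputs and earlier outputs forward by neurons whose biases keep them active on all of $U$. These extra neurons do not affect the counts below.

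Consider the following conditions on the weights $\mu_u>0$. They ask that the pre-activation of $g_u$ be negative:
\begin{itemize}
\item[(I)] on $\{z\in U:E_u(z)\ge\delta/2\}$;
\item[(II)] on $B_r(x)$, for every $x\in X\setminus X_u$;
\item[(III)] on $\{z\in B_r(x):h_{(x,l-2)}(z)\ge0\}$, if $u=(x,l)$ is a slice with $l\ge3$.
\end{itemize}

For fixed $x$ and a node $v$ with $x\in X_v$, let $\Pi(v)$ be the number of patterns that the neurons of the proper descendants of $v$ take on $B_r(x)$. Call $v$ \emph{clean} if $e_v=0$ on $B_r(x)$. The root is clean, and its value of $\Pi$ is at least $N(x)$.

\begin{lemma}\label{lem:network}
The weights $\mu_u$ can be chosen to satisfy (I)--(III). The network then fits $X$, and the following hold for $x\in X_v$.
\begin{itemize}
\item[(a)] At level $0$ we have $\Pi(v)\le2m$, and $\Pi(v)\le2m-1$ if $v$ is clean.
\item[(b)] At higher levels $\Pi(v)\le3^\kappa\sum_u\Pi(u)$, summed over the $\kappa$ children with $x\in X_u$.
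\item[(c)] If $v$ is clean and $\kappa=1$, then that child $u$ is clean. Moreover, the only neurons below $v$ that can change state on $B_r(x)$ belong to proper descendants of $u$, so $\Pi(v)=\Pi(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the weights from the root down, and in order among siblings. The sets in (I)--(III) are compact and $E_u\ge0$. So every large $\mu_u$ works, provided that $h_u<0$ at each zero of $E_u$ in these sets. At a zero of $E_u$ we have $e_v=0$, and $h_{u'}\le0$ for all earlier siblings $u'$.

The set in (I) contains no such zero. Neither does the set in (III), since $h_{(x,l-1)}>0$ there. For (II), if $x\notin X_v$, then $e_v=\delta$ on $B_r(x)$ by (II) for $v$. If $x\in X_v$ and $u$ is a slice, apply Lemma \ref{lem:slice}. In the remaining case, either $h_u<0$ on $B_r(x)$, or $x$ left $A$ at an earlier sibling $u'$ and $h_{u'}>0$ on $B_r(x)$. So the weights exist.

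Suppose that $x\in X_v$ and $e_v(x)=0$. Some child has $h_u(x)>0$, and the first such child has $g_u(x)=h_u(x)>\delta$. Then $x\in X_u$ by (II), and $e_u(x)=0$ unless $u$ is a slice. Descending from the root, we reach a slice that is active at $x$. By (II), only slices of $x$ are active at $x$. Hence $\ell(x)f(x)>0$.

For (a), only the slices $(x,l)$ can be active on $B_r(x)$. By (III), the active set is empty, a single slice, or two slices $(x,l),(x,l+1)$. This gives $2m$ patterns. If $v$ is clean, the empty set does not occur, because $h_{(x,m)}>0$ on $B_r(x)$.

For (b), condition (I) shows that at each point of $U$ at most one child of $v$ has $g_u>\delta/2$. Every other child has $e_u\ge\delta/2$. By (I) again, all neurons $g$ below such a child are inactive, and all neurons $e$ below it are active. Children with $x\notin X_u$ have $g_u=0$ on $B_r(x)$. Each of the $\kappa$ remaining pairs $(g_u,e_u)$ has at most three states. A pattern is determined by these states, one of the $\kappa$ children, and the pattern below that child.

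For (c), we have $E_u=0$ and $g_u=h_u>\delta$ on $B_r(x)$. The neurons $g$ of all other children vanish there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For (i), take $m=\lceil k/2\rceil$ and fix $x\in X$. By Lemma \ref{lem:carve}, the probability that $\kappa=1$ at every level is at least $\prod_{i\ge1}e^{-8^{-i}q}\ge e^{-q}$. In that event Lemma \ref{lem:network} gives $N(x)\le2m-1\le k$. Only $m$ slices can change state on $B_r(x)$, and none does if $m=1$. So $C(x)\le k-1$. For some outcome of the random choices, the event holds for at least $e^{-q}n$ points. This proves (i), as $q=O(r^2d_*/k)$.

For (ii), take $m=\lceil c_1r^2d_*\rceil$, with the constant $c_1$ so large that $q\le1/100$. At level $i$, Lemma \ref{lem:carve} gives
\[
\mathbb E\bigl[\kappa3^\kappa\mathbf 1[\kappa\ge2]\bigr]\le\sum_{l\ge1}(l+1)3^{l+1}(8^{-i}q)^l\le20\cdot8^{-i}q ,
\]
and in particular $\mathbb E[\kappa3^\kappa]\le4$.

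The recursion in Lemma \ref{lem:network}(a) and (b) bounds $\Pi(v)$ by a quantity that depends only on the subtree of $v$. By induction, this quantity has expectation at most $2m\cdot4^i$ at level $i$, whatever $o_v$ and $X_v$ are. Now start at the root, use (c) as long as $\kappa=1$, and switch to this bound at the first level with $\kappa\ge2$. The resulting upper bound on $N(x)$ has expectation at most
\[
2m-1+\sum_{i\ge1}20\cdot8^{-i}q\cdot2m\cdot4^{i-1}=2m-1+10mq\le1+O(r^2d_*).
\]
Averaging over $x\in X$ and fixing the random choices proves (ii).
\end{proof}

\begin{rem}
For $k=1$, no pre-activation vanishes anywhere on the balls counted in the proof of (i). Algorithm 1 of \cite{ZLT} is exact until it first flags a neuron, so it returns $C=0$ on these balls. Hence, for large $r^2d$, the worst-case optimum $\exp(-\Theta(r^2d))$ applies to the fraction of single-region points exactly as it is computed in \cite{ZLT}.
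\end{rem}

\begin{rem}\label{rem:bsp}
A binary space partition of the balls $B_r(x)$, $x\in X$, is a tree of hyperplane cuts in which the interior of each leaf meets at most one ball. By Lemma \ref{lem:data}(a), its leaves satisfy \eqref{eq:leaf} within $2\Omega$. The proof of Proposition \ref{prop:lower}(i) uses nothing else about the tree. Conversely, cutting off the halfspaces $\{h_u>0\}$ in order, recursively, gives such a partition. Its numbers of fragments obey the bounds used in the proof of Proposition \ref{prop:upper}. So the optimal partition has $\Theta(1+r^2d)$ fragments per ball in the worst case.

Cuts that separate a subfamily without cutting it extend to a partition of all the balls that still leaves the subfamily uncut. So for large $r^2d$, the fraction that can always be saved in the sense of \cite{PT} is $\exp(-\Theta(r^2d))$.
\end{rem}

\section{Conclusion and Future Works}

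The movement of region boundaries away from the training data has a limit that no architecture or training method can pass. For $r$ well below $d^{-1/2}$, almost every ball can be kept inside one region. For $r$ well above it, some data sets force order $r^2d$ regions into a typical ball, and this many suffice on average for every data set.

These results concern activation patterns, as the bound $2^C$ does, and not the affine pieces of the function $f$. We have not optimized the constants, or the size and weights of the networks. The hard data sets have between $e^d$ and $d^d$ points. Exponential size is unavoidable, because Proposition \ref{prop:upper} also gives the bound $1+O(r^2\ln n)$. Our examples show that this bound is optimal up to a factor $O(\ln\ln n)$, and we do not know whether that factor can be removed. We also leave open the least typical value of $C(x)$ on the worst data, which for large $r^2d$ we have placed between $\Omega(r\sqrt d)$ and $O(r^2d)$.

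\end{document}
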